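# A Short Proof of Identifiability for Deep Generative Models of Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gu and Dunson (2024) model a population of networks through a hierarchy of latent adjacency matrices with overlapping communities. We give a short, self-contained proof of their strict identifiability theorem. The communities are read off the entrywise minimum of the conditional edge probabilities, so the mixture components need not be labeled first. Their generic identifiability theorem is false as stated, and we give two explicit counterexamples. We prove a corrected version by the same elementary method.

**Keywords:** Deep generative model; Identifiability; Multiplex network; Overlapping communities; Simultaneous diagonalization.

## 1 Introduction

Multiplex network data consist of many networks recorded on one set of nodes. Zhou, Gu and Dunson (2024), henceforth ZGD, describe such data by a multilayer model. The nodes of each latent layer act as overlapping communities for the layer below, and each individual has a latent network among these communities. The communities can be interpreted only if the law of the observed network determines them. ZGD state two theorems to this effect. Their Theorem 3.4 gives strict identifiability when every community has two pure nodes, and their Theorem 3.7 asserts generic identifiability on a larger class.

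The usual route to such results groups the observed variables into three blocks and applies the theorem of Kruskal (1977), following Allman et al. (2009). Deep models are then treated one layer at a time (Gu and Dunson, 2023; Lee and Gu, 2025a). Recent work recovers the dependence graph from ranks of unfolded tensors (Gu, 2025), or replaces pure children by triangular blocks (Lee and Gu, 2025b). The generic results of Lee and Gu (2025a) and Zhang et al. (2026) let the coefficients vary freely. They do not cover the network model, where many edges share one coefficient. To our knowledge, ZGD give the only previous proof of the strict theorem.

That proof uses Kruskal's theorem to recover an unlabeled list of mixture components. It then analyzes several partially ordered sets to assign a latent network to each component, and uses another order argument to recover the memberships. We reverse the last two steps. The entrywise minimum over the components needs no labels, and it shows which nodes share a community. This determines the memberships, after which the labels follow in one line. We also replace Kruskal's theorem by a short matrix calculation. The whole proof is in Sections A.1 and A.2 and uses only elementary linear algebra.

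The generic theorem cannot be proved at its stated strength, because it is false. It fails with eight communities, and in a larger example no parameter value is even locally identifiable. We prove it under two added conditions, without the holomorphic functions and geometric measure theory used by ZGD.

Several ingredients are known. The three-block split and the induction over layers are those of ZGD. The matrix calculation is Jennrich's simultaneous diagonalization (Harshman, 1970; Leurgans et al., 1993). Latent factors were recovered as cliques of a graph by Markham and Grosse-Wentrup (2020) and, with pure children, by Kim and Zhou (2023). The greedy recovery of positive summands from their subset sums is folklore; see Ciprietti and Glaudo (2023) for the general problem. Our counterexamples were suggested by coin-weighing designs (Cantor and Mills, 1966).

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses what remains open. The identifiability proofs are in Section A and the counterexamples in Section B.

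**Notations.** We write $[n]=\{1,\dots,n\}$, $*$ for the entrywise product, $1_S$ for the indicator of a set $S$, and $\triangle$ for symmetric difference. An adjacency matrix is symmetric and binary with unit diagonal. A pair of nodes is always an unordered pair of distinct nodes. Primes mark quantities that belong to a competing parameter.

## 2 Deep Generative Model for Multiplex Networks

### 2.1 Two-layer Model

Consider $p$ nodes and $d$ communities. The connection matrix $\mathbf A\in\{0,1\}^{p\times d}$ has rows $\mathbf a_i^\top$, and community $s$ is the set $N_s=\{i:A_{is}=1\}$. A node is *pure* if it lies in exactly one community.

A latent $d\times d$ adjacency matrix $\mathbf X$ is drawn from a law $\pi$ with full support. Given $\mathbf X$, the edges of the observed adjacency matrix $\mathbf Y$ are independent, with

$$
\operatorname{logit}\mathbb P(Y_{ij}=1\mid\mathbf X)=\eta_{ij}(\mathbf X):=C+\mathbf a_i^\top(\boldsymbol\Gamma*\mathbf X)\,\mathbf a_j . \tag{2.1}
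$$

Here $C\in\mathbb R$, and $\boldsymbol\Gamma$ is symmetric with positive entries. As a vector indexed by pairs of nodes,

$$
\boldsymbol\eta(\mathbf X)=\mathbf b+\sum_{s<t}X_{st}\,\Gamma_{st}\,\mathbf w(N_s,N_t), \tag{2.2}
$$

where

$$
b_{ij}=C+\sum_{s:\ i,j\in N_s}\Gamma_{ss},\qquad w(S,T)_{ij}=1_S(i)1_T(j)+1_T(i)1_S(j). \tag{2.3}
$$

The summands in (2.2) are nonnegative. Hence $\mathbf b=\boldsymbol\eta(\mathbf I)$ is the entrywise minimum of the vectors $\boldsymbol\eta(\mathbf X)$.

### 2.2 General $(K+1)$-layer Model

Fix layer sizes $p_0\le\dots\le p_K$. The top adjacency matrix $\mathbf X_0$ has a law $\nu$ with full support. For $k\in[K]$, the matrix $\mathbf X_k$ is generated from $\mathbf X_{k-1}$ by (2.1) with parameters $(\mathbf A_k,C_k,\boldsymbol\Gamma_k)$. Only $\mathbf X_K$ is observed. Every $\mathbf X_k$ has full support, because all conditional edge probabilities lie in $(0,1)$.

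In this model $\mathbf A$ denotes the collection of the $\mathbf A_k$. The continuous parameter $\boldsymbol\Theta$ consists of $\nu$ and all the $C_k,\boldsymbol\Gamma_k$, and $\mathcal T_0$ is the set of its possible values.

## 3 Theoretical Properties

Relabeling the nodes of a latent layer leaves the law of $\mathbf X_K$ unchanged. Identifiability asks that this be the only ambiguity.

**Definition 1 (Identifiability).** A parameter is *identifiable in* a space $\mathcal R$ if every parameter in $\mathcal R$ with the same law of $\mathbf X_K$ arises from it by relabeling the nodes of the latent layers. The model on $\mathcal R$ is *strictly identifiable* if this holds at every parameter. It is *generically identifiable* if, for each $\mathbf A$, this holds at Lebesgue-almost every $\boldsymbol\Theta$.

We take $p_0\ge2$, as ZGD implicitly do. If $p_0=1$ and $\mathbf A_1$ is a column of ones, the law depends on $C_1$ and $\Gamma_1$ only through their sum. Section A.2 shows that this is the only exception to the next theorem.

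Let $\mathcal A_1$ be the set of $\mathbf A$ for which, in every layer, each community contains two pure nodes. Equivalently, each $\mathbf A_k$ contains two disjoint identity submatrices.

**Theorem 1 (Strict Identifiability; ZGD, Theorem 3.4).** *Every parameter in $\mathcal A_1\times\mathcal T_0$ is identifiable in that space.*

The idea of the proof is as follows. The law of the observed network determines the vectors $\boldsymbol\eta(\mathbf X)$ as an unlabeled list, and hence their minimum $\mathbf b$. Two nodes share a community exactly when $b_{ij}$ exceeds the least entry of $\mathbf b$. In the graph so defined, each community is the closed neighborhood of any of its pure nodes.

For generic identifiability, ZGD replace the identity submatrices by the following class.

**Definition 2 (Class $\mathcal M_d$).** A binary $d\times d$ matrix $\mathbf M$ lies in $\mathcal M_d$ if it has unit diagonal and the off-diagonal entries of $\mathbf M\mathbf Z\mathbf M^\top$ determine $\mathbf Z$, among symmetric binary matrices $\mathbf Z$ with zero diagonal.

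Their space $\mathcal A_2$ consists of those $\mathbf A$ for which every $\mathbf A_k$ satisfies three conditions, with $d=p_{k-1}$:

1. Two disjoint blocks of $d$ rows, suitably ordered, are transposes of matrices in $\mathcal M_d$.
2. The columns are distinct.
3. The linear map $(C,\Gamma_{11},\dots,\Gamma_{dd})\mapsto\mathbf b$ in (2.3) is injective.

Theorem 3.7 of ZGD asserts generic identifiability on $\mathcal A_2\times\mathcal T_0$.

**Theorem 2 (Failure of Generic Identifiability).** *Let $K=1$.*

*(i) For $(p_0,p_1)=(8,16)$, there is an $\mathbf A\in\mathcal A_2$ such that $(\mathbf A,\boldsymbol\Theta)$ is non-identifiable in $\mathcal A_2\times\mathcal T_0$ for almost every $\boldsymbol\Theta$.*

*(ii) For $(p_0,p_1)=(315,636)$, there is an $\mathbf A\in\mathcal A_2$ such that every $\boldsymbol\Theta$ lies on a line segment along which the observed law is constant.*

In the first example, two latent edges act on the observed network in the same pattern. In the second, the mixture components are linearly dependent. The corrected theorem excludes both.

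**Definition 3 (Separability).** A triple $(\mathbf A_k,C_k,\boldsymbol\Gamma_k)$ is *separable* if the pairs of nodes of layer $k$ can be partitioned into sets $I_1,I_2,I_3$ with the following property. Let $\mathbf U_\ell$ be the table whose columns are the conditional laws of the edges in $I_\ell$, with one column for each value of $\mathbf X_{k-1}$. Then $\mathbf U_1$ and $\mathbf U_2$ have full column rank, and $\mathbf U_3$ has distinct columns.

**Theorem 3 (Corrected Generic Identifiability).** *Let $\mathbf A\in\mathcal A_2$, and suppose that in every layer*

*(a) $(\mathbf A_k,C_k,\boldsymbol\Gamma_k)$ is separable for at least one value of $(C_k,\boldsymbol\Gamma_k)$;*

*(b) the vectors $\mathbf w(N_s,N_t)$, $s<t$, are distinct.*

*Then $(\mathbf A,\boldsymbol\Theta)$ is identifiable in $\mathcal A_2\times\mathcal T_0$ whenever all its layers are separable. This holds for almost every $\boldsymbol\Theta$.*

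The competing parameter need not be generic or satisfy (a) or (b). By Lemma 2 below, condition (b) is automatic when all communities have at least three members. It is necessary when $K=1$, as shown in Section B.2. Condition (a) cannot be dropped, since the second counterexample satisfies (b).

Both conditions hold for the double triangular designs of Lee and Gu (2025b). Call a square binary matrix *triangular* if permuting its rows and its columns can make it lower triangular with unit diagonal.

**Proposition 1.** *Let $\mathbf A\in\mathcal A_2$, and suppose each $\mathbf A_k$ has two disjoint triangular blocks of $p_{k-1}$ rows. Then $(\mathbf A,\boldsymbol\Theta)$ is identifiable in $\mathcal A_2\times\mathcal T_0$ for every $\boldsymbol\Theta$.*

## 4 Discussion

We close with three remarks. First, the proof of Theorem 1 applies to any strictly increasing link function with values in $(0,1)$.

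Second, the counterexamples locate two faulty steps in Section B.7 of ZGD. To show that two determinants are not identically zero, they select a single dominant term by a rearrangement inequality. The rearranged sequences can have ties, and in our second example both determinants vanish identically. Our first example contradicts their claim that any matching of the mixture components comes from a permutation of the latent nodes. Their almost-everywhere posterior consistency theorem on $\mathcal A_2$ also needs a restriction; see Section B.2.

Third, we do not characterize all generically identifiable members of $\mathcal A_2$. Both counterexamples place some nodes in many communities, whereas ZGD recommend at most two memberships per node. With one membership per node, Theorem 1 applies. With two, we do not know whether the original generic statement holds beyond the cases covered by Theorem 3.

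## A Identifiability Theory

Section A.1 recovers the unlabeled mixture components. Theorem 1 is proved in Section A.2, Theorem 3 in Section A.3, and Proposition 1 in Section A.4.

### A.1 Simultaneous Diagonalization

**Lemma 1.** *Suppose the two-layer parameters $(\mathbf A,C,\boldsymbol\Gamma,\pi)$ and $(\mathbf A',C',\boldsymbol\Gamma',\pi')$ give the same law of $\mathbf Y$, and $(\mathbf A,C,\boldsymbol\Gamma)$ is separable. Then there is a bijection $\tau$ of the latent adjacency matrices such that*

$$
\boldsymbol\eta'(\tau\mathbf X)=\boldsymbol\eta(\mathbf X),\qquad \pi'(\tau\mathbf X)=\pi(\mathbf X)\qquad\text{for all }\mathbf X. \tag{A.1}
$$

*In particular, $\mathbf b'=\mathbf b$.*

*Proof.* Form the tables $\mathbf U_\ell$ and $\mathbf U'_\ell$ from the same partition. Each has $m=2^{d(d-1)/2}$ columns, and each column sums to one. Put $\mathbf F=\operatorname{diag}(\pi)\mathbf U_2^\top$, and let $\boldsymbol\Delta_y$ be the diagonal matrix holding row $y$ of $\mathbf U_3$. By conditional independence, equality of the laws reads

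$$
\mathbf U_1\boldsymbol\Delta_y\mathbf F=\mathbf U_1'\boldsymbol\Delta'_y\mathbf F'\qquad\text{for all }y.
$$

Summing over $y$ gives $\mathbf U_1\mathbf F=\mathbf U_1'\mathbf F'$, a matrix of rank $m$. So $\mathbf U_1'$ and $\mathbf F'$ have rank $m$, and $\mathbf U_1'$ has the same column space as $\mathbf U_1$. Thus $\mathbf U_1'=\mathbf U_1\mathbf R$ and $\mathbf F=\mathbf R\mathbf F'$ for an invertible $\mathbf R$. Substituting, and cancelling $\mathbf U_1$ and $\mathbf F'$, we get

$$
\boldsymbol\Delta_y\mathbf R=\mathbf R\boldsymbol\Delta'_y\qquad\text{for all }y.
$$

Hence $R_{xx'}\ne0$ forces column $x$ of $\mathbf U_3$ to equal column $x'$ of $\mathbf U_3'$. The columns of $\mathbf U_3$ are distinct, so each column of $\mathbf R$ has at most one nonzero entry. Also $\mathbf 1^\top\mathbf R=\mathbf 1^\top\mathbf U_1\mathbf R=\mathbf 1^\top$. Being invertible, $\mathbf R$ is therefore a permutation matrix, and $\mathbf U_3'=\mathbf U_3\mathbf R$.

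Taking row sums in $\mathbf F=\mathbf R\mathbf F'$ gives $\pi=\mathbf R\pi'$, and then $\mathbf U_2'=\mathbf U_2\mathbf R$. One permutation thus matches the weights and all conditional edge probabilities, which is (A.1). Taking entrywise minima gives $\mathbf b'=\mathbf b$. ∎

### A.2 Proof of Theorem 1

Consider two two-layer parameters with the same law of $\mathbf Y$, each having two pure nodes in every community. Let $u_s,v_s$ be two pure nodes of community $s$ of $\mathbf A$. For $s\ne t$,

$$
\eta_{ij}(\mathbf X)=C+\Gamma_{st}X_{st}\qquad\text{if } i\in\{u_s,v_s\},\ j\in\{u_t,v_t\}. \tag{A.2}
$$

*Step 1: Separability.* Let $I_1$ consist of the pairs $u_su_t$, let $I_2$ consist of the pairs $v_sv_t$, and let $I_3$ contain the rest. By (A.2), $\mathbf U_1$ and $\mathbf U_2$ are Kronecker products of $2\times2$ tables, one for each $s<t$. Each factor has two distinct probability vectors as its columns, so it is invertible. The logits of the pairs $u_sv_t\in I_3$ determine $\mathbf X$, so $\mathbf U_3$ has distinct columns. Lemma 1 applies.

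*Step 2: The communities.* The nodes $u_1,u_2$ share no community, so $C$ is the least entry of $\mathbf b$. Join $i$ and $j$ when $b_{ij}>C$, that is, when they share a community. Consider the closed neighborhood of a node in this graph.

- If the node is in no community, the neighborhood is a single point.
- If it is pure, the neighborhood is its community, which is a clique.
- If it is in two communities $s\ne t$, the neighborhood contains the nonadjacent nodes $u_s,u_t$.

The communities are therefore exactly the closed neighborhoods that are cliques with at least two nodes. This description uses only $\mathbf b$, and it applies equally to the competing parameter. Since $\mathbf b'=\mathbf b$, we have $C'=C$, and after relabeling the competing communities we have $\mathbf A'=\mathbf A$.

*Step 3: The remaining parameters.* First, $\Gamma'_{ss}=b_{u_sv_s}-C=\Gamma_{ss}$. Next, let $\tau$ be the bijection of Lemma 1 for the relabeled parameter. By (A.1) and (A.2),

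$$
\Gamma'_{st}\,(\tau\mathbf X)_{st}=\Gamma_{st}X_{st}\qquad\text{for all }\mathbf X\text{ and }s\ne t.
$$

The coefficients are positive and the matrices are binary. Hence $\tau\mathbf X=\mathbf X$ and $\boldsymbol\Gamma'=\boldsymbol\Gamma$, and (A.1) gives $\pi'=\pi$.

*Step 4: Deeper layers.* Apply Steps 1–3 to $(\mathbf X_{K-1},\mathbf X_K)$, with $\pi$ the law of $\mathbf X_{K-1}$. After the nodes of layer $K-1$ of the competing model are relabeled, the two models have the same $(\mathbf A_K,C_K,\boldsymbol\Gamma_K)$ and the same law of $\mathbf X_{K-1}$. This relabeling permutes the rows of $\mathbf A'_{K-1}$, which preserves the pure node condition. Repeating the argument for $k=K-1,\dots,1$ identifies every layer, and finally $\nu$. ∎

*The case $p_0=1$.* The assumption $d\ge2$ was needed only to recognize $C$ and $C'$ as the least entry of $\mathbf b$. If $d=1$ and $\mathbf A\neq\mathbf 1$, then $\mathbf b'=\mathbf b$ is nonconstant, so $\mathbf A'\ne\mathbf 1$ too. Both intercepts then equal the least entry, and the proof goes through.

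### A.3 Proof of Theorem 3

Without pure nodes, we recover the communities from the vectors $\mathbf w(N_s,N_t)$. In a matrix from $\mathcal A_2$ the communities are distinct. By the two unit diagonals, each has at least two members, and any two together cover at least four nodes.

**Lemma 2.** *Let $\{S,T\}$ and $\{S',T'\}$ be pairs of sets with these properties, and suppose $\mathbf w(S',T')$ is a positive multiple of $\mathbf w(S,T)$. Then the two vectors are equal. Moreover, either the pairs coincide, or*

$$
\{S,T\}=\big\{\{q,r\},\,Q\cup\{r\}\big\},\qquad \{S',T'\}=\big\{\{q,r\},\,Q\cup\{q\}\big\} \tag{A.3}
$$

*for some set $Q$ with $|Q|\ge2$ and distinct $q,r\notin Q$.*

*Proof.* Call the nonempty sets among $S\setminus T$, $T\setminus S$ and $S\cap T$ the *parts*. There are at least two. The vector $\mathbf w(S,T)$ equals 1 on pairs joining different parts, 2 on pairs inside $S\cap T$, and 0 elsewhere. Its least positive entry is 1, so the multiple is 1. The pairs with entry 1 form a complete multipartite graph, which determines the parts.

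The parts and the intersection together determine $\{S,T\}$. Suppose, then, that $S\cap T\ne S'\cap T'$. An intersection with two or more nodes is determined by the entries equal to 2, so both intersections have at most one node. All the set differences are then nonempty, and an intersection is empty exactly when there are two parts. So there are three parts: $S\cap T=\{r\}$, $S'\cap T'=\{q\}$, and a third part $Q$. This is (A.3), and $|Q|\ge2$ because $|S\cup T|\ge4$. ∎

*Proof of Theorem 3.* Consider two two-layer parameters with connection matrices in $\mathcal A_2$ and the same law of $\mathbf Y$. Assume that the unprimed one is separable and satisfies (b).

*Step 1: The summands.* By Lemma 1 and (2.2), the families $\{\Gamma_{st}\mathbf w(N_s,N_t)\}$ and $\{\Gamma'_{st}\mathbf w(N'_s,N'_t)\}$ have the same multiset of subset sums. This multiset determines a family of nonzero nonnegative vectors. Indeed, sort the family lexicographically as $\mathbf z_1\le\mathbf z_2\le\cdots$. Once the subset sums of $\mathbf z_1,\dots,\mathbf z_\ell$ are removed, with multiplicity, the least remaining sum is $\mathbf z_{\ell+1}$. So the two families agree up to order.

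*Step 2: The communities.* Suppose a community $T'$ of $\mathbf A'$ is not a community of $\mathbf A$. Let $S$ be any other community of $\mathbf A'$. By Step 1 and Lemma 2, both $S$ and $S\triangle T'$ are communities of $\mathbf A$, with $|S|=2$ and $|S\triangle T'|\ge3$. As $S$ varies, this gives $2(d-1)$ distinct communities of $\mathbf A$.

Hence $d=2$, and the two families of communities are the pairs in (A.3). For $j\in Q$ we then have $b_{rj}>b_{qj}$ and $b'_{rj}<b'_{qj}$, contradicting $\mathbf b'=\mathbf b$. So we may relabel to get $\mathbf A'=\mathbf A$.

*Step 3: The remaining parameters.* By (b) and Lemma 2, no two vectors $\mathbf w(N_s,N_t)$ are proportional. Step 1 therefore gives $\Gamma'_{st}=\Gamma_{st}$ for $s\ne t$. The third condition of $\mathcal A_2$ gives $C'=C$ and $\Gamma'_{ss}=\Gamma_{ss}$. Thus $\boldsymbol\eta'=\boldsymbol\eta$. Separability makes $\boldsymbol\eta$ injective, so $\tau$ is the identity and $\pi'=\pi$. Induction over the layers, as in Section A.2, proves the first assertion.

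*Step 4: Almost every parameter.* Fix a layer, and take the partition and parameter value given by (a). At that value, choose a nonzero maximal minor of each of $\mathbf U_1$ and $\mathbf U_2$. For each two columns of $\mathbf U_3$, choose a nonzero entry of their difference. The product of these quantities is a rational function of $e^C$ and the $e^{\Gamma_{st}}$, and it is not identically zero. Its zero set is null, and the layer is separable outside that set. A union over the finitely many layers completes the proof. ∎

### A.4 Proof of Proposition 1

By Theorem 3, it suffices to check (b) and separability in one layer, for every $(C,\boldsymbol\Gamma)$. Let $I_1$ and $I_2$ be the sets of pairs inside the two blocks, and let $I_3$ contain the rest.

Number the communities and the nodes of one block so that this block is lower triangular with unit diagonal. For nodes $i<j$ of the block and $s<t$, the entry $w(N_s,N_t)_{ij}$ vanishes unless $s\le i$ and $t\le j$. It equals 1 when $(s,t)=(i,j)$. List the pairs lexicographically as $f_1,f_2,\dots$. The restricted vectors $\mathbf w(N_s,N_t)$ then form a unit triangular matrix, which proves (b). Moreover,

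$$
\eta_{f_\ell}(\mathbf X)=\Gamma_{f_\ell}X_{f_\ell}+\text{a function of }X_{f_1},\dots,X_{f_{\ell-1}} .
$$

After its columns are rescaled, the table of this block has as rows the functions $\mathbf X\mapsto\exp\big(\sum_f y_f\eta_f(\mathbf X)\big)$, with $y$ binary. Let $L_\ell$ be the span of the rows with $y$ supported on $f_1,\dots,f_\ell$. We claim that $L_\ell$ consists of all functions of $X_{f_1},\dots,X_{f_\ell}$. This is clear for $\ell=0$. Given the claim for $\ell-1$, we have

$$
L_\ell=L_{\ell-1}+\exp(\eta_{f_\ell})L_{\ell-1}=L_{\ell-1}+\exp(\Gamma_{f_\ell}X_{f_\ell})L_{\ell-1},
$$

and $\Gamma_{f_\ell}\neq0$ gives the claim for $\ell$. Hence $\mathbf U_1$ and $\mathbf U_2$ have full column rank, as in Lemma 1 of Lee and Gu (2025b).

Finally, the two blocks $\mathbf B_1,\mathbf B_2$ are invertible. The logits of the pairs joining them form the matrix $C\mathbf 1\mathbf 1^\top+\mathbf B_1(\boldsymbol\Gamma*\mathbf X)\mathbf B_2^\top$, which determines $\mathbf X$. So $\mathbf U_3$ has distinct columns. ∎

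## B Matrices of Class $\mathcal M_d$ and Counterexamples

Section B.1 constructs a family of sets that meets the injectivity requirement of $\mathcal M_d$ with one row to spare. Sections B.2 and B.3 use the spare rows to prove Theorem 2.

### B.1 A Weighing Design

For a matrix $\mathbf Z$, write $Z(S,T)=\sum_{i\in S,\,j\in T}Z_{ij}$. Consider a block of $d$ nodes, and let $S_1,\dots,S_d$ be its intersections with the communities. Their indicators are the rows of $\mathbf M$. Taking differences in Definition 2, we see that the block can be ordered to give a member of $\mathcal M_d$ if the following two properties hold.

- **(M1)** The sets $S_1,\dots,S_d$ have distinct representatives.
- **(M2)** If $\mathbf Z$ is symmetric with zero diagonal and entries in $\{0,\pm1\}$, and $Z(S_s,S_t)=0$ for all $s\ne t$, then $\mathbf Z=\mathbf 0$.

For $n\ge6$, the *design of order $n$* is the set $G=\{0,1,\dots,n\}$ with the $n$ subsets $G_s=G\setminus\{s\}$, $s\in[n]$. We represent $G_s$ by its cyclic successor $s+1\in[n]$, which leaves node 0 unused. We will use the identity

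$$
\sum_{t=1}^n 1_{G_t}-(n-1)1_{G_s}=1_{\{0\}}+(n-1)1_{\{s\}} . \tag{B.1}
$$

**Lemma 3.** *Let $\mathbf Z$ have entries in $\{0,\pm1\}$. Then $\mathbf Z=\mathbf 0$ in each of the following cases.*

*(i) $\mathbf Z$ is symmetric on $G\times G$ with zero diagonal, and $Z(G_s,G_t)=0$ for all $s\ne t$.*

*(ii) $\mathbf Z$ is indexed by $G\times H$, for designs whose orders differ by at least 2, and $Z(G_s,H_t)=0$ for all $s,t$.*

*Proof.* (i) Put $\sigma=\sum_{i<j}Z_{ij}$ and $\alpha_s=\sum_jZ_{sj}-\sigma$, which are integers. Expanding $Z(G_s,G_t)=0$ gives $Z_{st}=\alpha_s+\alpha_t$ for distinct $s,t\in[n]$. Substituting this into the sum of row $s$ gives

$$
Z_{s0}+(n-3)\alpha_s=\sigma-\sum_{t=1}^n\alpha_t .
$$

The right side does not depend on $s$, so $(n-3)|\alpha_s-\alpha_t|\le2$. Since $n\ge6$, all the $\alpha_s$ are equal. Then $Z_{st}=2\alpha_s$ forces $\alpha_s=Z_{st}=0$. The display now gives $Z_{s0}=\sigma$ for all $s$. Thus $\sigma=n\sigma$, so $\sigma=0$.

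(ii) Let the orders be $g+1$ and $h+1$, so that $g,h\ge5$ and $|g-h|\ge2$. Applying (B.1) in both arguments gives

$$
Z_{00}+gZ_{s0}+hZ_{0t}+ghZ_{st}=0 .
$$

Since $gh>g+h+1$, we have $Z_{st}=0$, and so $|gZ_{s0}+hZ_{0t}|\le1$. Each of $g$, $h$, $g+h$ and $|g-h|$ is at least 2. Hence $Z_{s0}=Z_{0t}=0$, and then $Z_{00}=0$. ∎

### B.2 Proof of Theorem 2(i)

Take two copies $G,\bar G$ of the design of order 6, and two more nodes $q,r$. Put $Q=G_1\cup\bar G_1$. On these 16 nodes define eight distinct communities:

$$
N_1=Q\cup\{r\},\qquad N_s=G_s\cup\bar G_s\ \ (2\le s\le6),\qquad N_7=Q\cup\{q\},\qquad N_8=\{q,r\}.
$$

*The matrix lies in $\mathcal A_2$.* The communities meet the block $G\cup\{q\}$ in the sets $G_1,\dots,G_6$, $G_1\cup\{q\}$ and $\{q\}$. Representing the last two by $0$ and $q$ gives (M1). For (M2), Lemma 3(i) shows that $\mathbf Z$ vanishes on $G\times G$. The equations $Z(\{q\},G_s)=0$ and (B.1) give $Z_{q0}+5Z_{qs}=0$, so row $q$ vanishes too. The block $\bar G\cup\{r\}$ has the same form, with communities 1 and 7 exchanged.

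For the third condition of $\mathcal A_2$, suppose real numbers $C,\Gamma_{11},\dots,\Gamma_{88}$ give $\mathbf b=\mathbf 0$. The pairs $\{q,1\}$, $\{q,r\}$ and $\{q,0\}$ show in turn that $C=0$, $\Gamma_{88}=0$ and $\Gamma_{77}=0$. Comparing the pairs $\{0,\bar0\}$ and $\{0,s\}$ then gives $\Gamma_{ss}=0$ for $s\le6$.

*Non-identifiability.* Both $\mathbf w(N_1,N_8)$ and $\mathbf w(N_7,N_8)$ are the indicator of the complete tripartite graph with parts $\{q\},\{r\},Q$. Exchange $\Gamma_{18}$ with $\Gamma_{78}$, and exchange the coordinates $X_{18}$ and $X_{78}$ in the law $\nu$. By (2.2), the observed law is unchanged.

The columns of $\mathbf A$ are distinct, so the only relabeling that preserves $\mathbf A$ is the identity. The parameter is therefore non-identifiable whenever $\Gamma_{18}\ne\Gamma_{78}$. ∎

For $K=1$, the same exchange applies to any matrix in $\mathcal A_2$ that violates condition (b). It also rules out posterior consistency for some priors. If a prior on $\{\mathbf A\}\times\mathcal T_0$ has a density invariant under the exchange, then so does the posterior. When $\Gamma_{18}\ne\Gamma_{78}$, the posterior therefore gives mass at most $1/2$ to a small neighborhood of the true parameter.

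### B.3 Proof of Theorem 2(ii)

Let $V$ be the disjoint union of the 15 designs of orders $6,8,\dots,34$, so that $|V|=315$. Let $\bar V$ be a copy of $V$, and let $W$ consist of six more nodes. On these 636 nodes define 315 distinct communities:

- 300 *small* communities $G_s\cup\bar G_s$, one for each subset $G_s$ of each design;
- 15 *large* communities $V\cup\bar V\cup\{u,v\}$, one for each pair $\{u,v\}\subset W$.

*The matrix lies in $\mathcal A_2$.* Use the blocks $V$ and $\bar V$. In each, the 15 unused nodes labeled 0 represent the large communities, which gives (M1). The two parts of Lemma 3 give (M2).

Now suppose $\mathbf b=\mathbf 0$. A pair inside $W$ lies in just one community, so $\Gamma_{ss}=-C$ for every large community. A pair joining $W$ to $V$ lies in five large communities and no small one, so $C-5C=0$. Thus $C$ and the large coefficients vanish. Comparing the pairs $\{0,\bar0\}$ and $\{0,s\}$ in each design shows that the small coefficients vanish too.

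*Non-identifiability.* Fix any $\boldsymbol\Theta$. For an observed edge vector $\mathbf y$,

$$
\mathbb P(\mathbf y\mid\mathbf X)=\frac{\exp(\mathbf y^\top\mathbf b)}{\prod_{i<j}\big(1+e^{\eta_{ij}(\mathbf X)}\big)}\;\exp\Big(\sum_{s<t}X_{st}\Gamma_{st}\,\mathbf y^\top\mathbf w(N_s,N_t)\Big).
$$

Consider the $2^{105}$ latent networks whose edges join only large communities. For these, the last factor depends on $\mathbf y$ only through three statistics:

- the number of edges inside $V\cup\bar V$, which takes $\binom{630}{2}+1<2^{18}$ values;
- the numbers of edges from each node of $W$ to $V\cup\bar V$, which take $631^6<2^{60}$ values;
- the graph induced on $W$, which takes $2^{15}$ values.

The first factor only rescales the rows and columns of the table $\mathbb P(\mathbf y\mid\mathbf X)$. These $2^{105}$ columns therefore span a space of dimension less than $2^{93}$.

Hence there is a nonzero $\delta$ with $\sum_{\mathbf X}\delta(\mathbf X)\,\mathbb P(\mathbf y\mid\mathbf X)=0$ for all $\mathbf y$. Summing over $\mathbf y$ gives $\sum_{\mathbf X}\delta(\mathbf X)=0$. For all small $|\epsilon|$, the vector $\nu+\epsilon\delta$ is then a law with full support, and it gives the same observed law as $\nu$. ∎
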